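# Classification based on hybridization at optimal rates, from parametric to nonparametric models

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid classifier corrects parametric density estimates by nonparametric adjustment factors and averages the resulting posteriors over a range of smoothing parameters. Chaudhuri, Ghosh and Oja proved that its misclassification rate converges to the Bayes risk when the densities are smooth and the range shrinks suitably. Here the range is chosen from the data, by a test based on dyadic trees, and the weights within it remain arbitrary. The resulting classifier is strongly consistent for all population densities, and it adapts to the unknown size $L$ and smoothness $s$ of the departure from the parametric model. Near a regular Gaussian model in dimension $d\ge2$, its worst-case excess risk is of order $L^{2d/(2s+d)}n^{-2s/(2s+d)}$ for all $L$ from $n^{-1/2}$ up to a constant. We show that this is the minimax rate. Thus one classifier attains the parametric rate $1/n$, the nonparametric rate and every intermediate rate, with no logarithmic loss. In dimension one, a loss is unavoidable, and the classifier incurs exactly the necessary one.

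**Index Terms:** Adaptation, Bayes risk, dyadic trees, hybrid classifier, margin condition, minimax rate, multi-scale analysis, parametric start, quadratic discriminant analysis.

## 1 Introduction

Consider $J$ populations on $\mathbb R^d$ with densities $f_j$ and prior probabilities $\pi_j>0$, and put $p_j=\pi_jf_j$. The training sample consists of independent labelled observations $(X_1,Y_1),\dots,(X_n,Y_n)$, $n\ge2$. Given this sample, the misclassification rate of a rule $\mathsf d$ exceeds the Bayes risk by
$$\mathcal E(\mathsf d)=\int\Big\{\max_jp_j(x)-p_{\mathsf d(x)}(x)\Big\}\,dx .$$
Under a correct Gaussian model, linear and quadratic discriminant analysis (LDA and QDA) typically make this excess risk of order $1/n$ (see [6] for LDA). Under a wrong model they need not be consistent.

Chaudhuri, Ghosh and Oja [5] used the density estimates of [10], [11] to combine parametric and nonparametric classifiers; see [7] for a later construction. Their Theorem 1 states that any weighted average of hybrid posteriors over a deterministic range $[L_n,U_n]$ of smoothing parameters is Bayes risk consistent. It assumes smooth densities, convergent parameter estimates and, for kernels, $U_n\to0$ and $nL_n^d\to\infty$. An ordinary kernel rule has the same guarantee, so the theorem shows no benefit from the parametric start. Their experiments suggest much more: a hybrid should be as good as the parametric rule when the model holds, and as good as a nonparametric rule when it fails.

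Known results on rates do not establish this. For known smoothness $s$ and margin exponent $\alpha$, Audibert and Tsybakov [1] obtained the rate $n^{-s(1+\alpha)/(2s+d)}$ on compact supports. Cannings, Berrett and Samworth [4] obtained $n^{-4/(d+4)}$ on unbounded supports, with known smoothness and either a known marginal density or a large unlabelled sample. When $s$ is unknown, pointwise adaptation loses logarithmic factors [15]. Selection or aggregation on held-out data [12], [19] leaves a remainder of order at least $n^{-(1+\alpha)/(2+\alpha)}$, which is $n^{-2/3}$ in the usual case $\alpha=1$. Accordingly, the recent result of Zhang, Peng and Yang [19] on adaptation without a logarithm requires $\alpha s<d$, and it cannot reach $1/n$. Zhou [20] obtains a remainder $1/n$ when correcting a given predictor, but for squared error regression.

In this article we keep the form of the classifier in [5], including its arbitrary weights, and choose the range of smoothing from the data. Theorem 1 gives almost sure consistency without smoothness. Theorem 2 gives a finite sample bound that improves with the quality of the start. It has no logarithmic factor if the class boundary has positive dimension, in a sense made precise below, and it needs no relation between $\alpha s$ and $d$. Theorem 3 shows that the bound is optimal near Gaussian models. We know of no earlier classifier with this adaptivity.

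Several ingredients are borrowed. Comparing estimates across scales is due to Lepski [13]. Pooling coefficients to remove logarithms is the idea of block thresholding [9]. Dyadic trees and box counting were used in classification by Scott and Nowak [16]. The lower bounds follow Assouad's method [17] and the constrained risk argument of [3], [13]. The new ingredient is the norm (2) below, which controls the estimation error along all sufficiently regular boundaries at once, so that the Bayes boundary need not be located.

## 2 Description of the hybrid classifier

A *start* is a collection of positive continuous functions $g_1,\dots,g_J$, which may depend on the training sample in any measurable way. The main example is $g_j=\hat\pi_jf_j^0(\cdot,\hat\beta_j)$, where $f_j^0$ is a parametric density and $\hat\pi_j$ is the sample proportion of class $j$. If such a formula fails to give a positive function, for instance because a class is empty, we take $g_j\equiv1$. The sample is never split.

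### 2.1 Hybridization of local polynomial and parametric density estimates

Let $K$ be a symmetric probability density that vanishes outside the closed unit ball and is either Lipschitz or uniform on that ball. Fix an integer $r\ge0$, and let $U(u)$ be the vector of monomials of degree at most $r$. For $h>0$, define
$$\hat b_{jh}(x)=\frac1{nh^d}\sum_{i:Y_i=j}K\Big(\frac{X_i-x}h\Big)U\Big(\frac{X_i-x}h\Big),\qquad M_{jh}(x)=\int K(u)U(u)U(u)'g_j(x+hu)\,du,$$
$$\hat p_{jh}(x)=g_j(x)\,U(0)'M_{jh}(x)^{-1}\hat b_{jh}(x). \tag{1}$$
We also put $\hat p_{j\infty}=g_j$.

This is a locally polynomial adjustment of the start, of the kind considered in [11]. For $r=0$ and a parametric start, (1) is $\hat\pi_j$ times the kernel estimate of Method-3 in [5]. If, in addition, $K$ is uniform and $h$ is the distance from $x$ to its $k$-th nearest neighbor, it is $\hat\pi_j$ times their nearest neighbor estimate of Method-1.

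### 2.2 Multi-scale approach with a data-driven range of smoothing

The candidate ranges are $I_{-1}=\{\infty\}$ and $I_m=[2^{-m-3},2^{-m-2}]$ for $0\le m\le m_n$. Here $m_n$ is the largest integer with $2^{m_nd}\le n/\log n$.

We choose one range in each unit cube $B=z+[0,1)^d$, $z\in\mathbb Z^d$. For any cube $Q$, let $Q^+$ be the closed concentric cube with three times the side length. Put
$$w_B=1+|z|^2,\qquad \omega_B=\max_j\frac{\sup_{B^+}g_j}{\inf_{B^+}g_j}.$$

The dyadic subcubes of $B$ of side $2^{-m}$ are called *cells of level $m$*. A function on these cells is identified with a piecewise constant function on $B$. For a nonempty set $S$ of cells of level $m$, let $T(S)$ be the tree consisting of these cells and all their dyadic ancestors, up to and including $B$. Define
$$\|Z\|_m=\max_{S\ne\emptyset}\frac{\sum_{Q\in S}|Z(Q)|}{\sqrt{|S|\,|T(S)|}}. \tag{2}$$
We have $|S|\le|T(S)|\le(m+1)|S|$, and hence
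$$\|Z\|_m\le\max|Z|\le\sqrt{m+1}\,\|Z\|_m. \tag{3}$$

For a cell $Q$ of level $m$, let
$$D_m(Q)=\sup\big\{|\hat p_{jh}(x)-\hat p_{jh'}(x)|:\ j\le J,\ x\in Q,\ h\in I_m,\ h'\in I_{m-1}\big\}.$$
Let $\hat\nu_m$ be the maximum, over these cells, of the number of observations in $Q^+$, and put
$$\hat\sigma_m=\frac{2^{md}}n\sqrt{w_B\{\hat\nu_m+w_B(m+1)\}}.$$
Given a constant $\lambda>0$, call a level $m\in\{0,\dots,m_n\}$ *active* in $B$ if
$$\|D_m\|_m>\lambda\,\omega_B\,\hat\sigma_m. \tag{4}$$
Let $\hat m_B$ be the largest active level, with $\hat m_B=-1$ if there is none. For $x\in B$, the aggregated classifier is
$$\mathsf d_A(x)=\arg\max_j\int\frac{\hat p_{jh}(x)_+}{\sum_t\hat p_{th}(x)_+}\,W_x(dh), \tag{5}$$
where $W_x$ is a probability measure on $I_{\hat m_B}$. The subscript $+$ denotes the positive part, $0/0$ is read as $1/J$, and ties are broken arbitrarily. In a cube with no active level, (5) is the parametric classifier.

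### 2.3 Large sample properties

In all results, $W_x$ may depend on $x$ and on the training sample in any measurable way. The proofs are in the Appendix.

**Theorem 1:** *Let $f_1,\dots,f_J$ be arbitrary densities, and let $\lambda>0$.*

*(a) Suppose that, with probability one, the functions $\log g_j$ obtained for $j\le J$ and $n\ge2$ are equicontinuous on compact sets. Then $\mathcal E(\mathsf d_A)\to0$ almost surely.*

*(b) Suppose that $g_j=\hat\pi_jf_j^0(\cdot,\hat\beta_j)$, where $f_j^0$ is positive and jointly continuous, and $\hat\beta_j$ converges in probability to a point of the parameter space. Then $E\,\mathcal E(\mathsf d_A)\to0$.*

Part (b) has the assumptions of [5] on the start, but none on the true densities.

To state rates, let $0<s\le r+1$, $0\le\alpha\le1$ and $n^{-1/2}\le L\le1$. The conditions below involve a constant $C_0$ and deterministic numbers $\tau_B>0$ and $a_B\ge w_B$. The classifier uses none of these quantities.

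**(A1) Tails.** We have $\sum_jp_j\le\tau_B$ on $B^+$ for every $B$, and
$$\sum_Ba_B^5\big\{\tau_B^{d/(2s+d)}+e^{-w_B}\big\}\le C_0 .$$

**(A2) Quality of the start.** There are an event $\Omega$ with $P(\Omega^c)\le C_0/n$ and a random variable $\Lambda\ge0$ with $E(\Lambda^41_\Omega)\le L^4$ such that the following holds on $\Omega$. For all $B$, $j$ and $x\in B$,
$$\omega_B\le a_B,\qquad \min\{|p_j(x)-g_j(x)|,\tau_B\}\le a_B\tau_B\Lambda,$$
and some polynomial $q$ of degree at most $r$ satisfies
$$|p_j(y)-g_j(y)q(y)|\le a_B\tau_B\Lambda\,|y-x|^s\quad\text{for }|y-x|\le1 .$$

Thus $s$ is the smoothness of the required adjustment and $L$ is its size.

For $x\in B$, let $\tau_B\Gamma(x)$ be the difference between the largest and the second largest *distinct* values among $p_1(x),\dots,p_J(x)$. Put $\Gamma(x)=\infty$ if all these values coincide. Let $\mathcal M_B(t)=\{x\in B:\Gamma(x)\le t\}$. The next condition is a local form of the margin condition of [14].

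**(A3) Margin.** For all $B$ and $t>0$, $\operatorname{vol}\mathcal M_B(t)\le a_Bt^\alpha$.

Let $N_k(t)$ be the number of cells of level $k$ that meet $\mathcal M_B(t)$. Let $v_m(t)$ be the maximum of $\operatorname{vol}(Q\cap\mathcal M_B(t))$ over the cells $Q$ of level $m$.

**(A4) Margin of positive dimension.** There is $\gamma>0$ such that, for all $B$, $t>0$ and $0\le k\le m$,
$$N_k(t)\,v_m(t)\le a_B\,t^\alpha\,2^{-\gamma(m-k)}. \tag{6}$$

Taking $k=m$ shows that (6), even with $\gamma=0$, implies (A3). Slabs of width $t$ around a hyperplane satisfy (6) with $\alpha=1$ and $\gamma=d-1$. For $\alpha=0$, (6) always holds with $\gamma=d$.

**Theorem 2:** *There is a constant $\lambda_0$, depending only on $d,J,K,r$, such that the following holds for $\lambda\ge\lambda_0$ under (A1) and (A2).*

*(a) If (A4) holds, then*
$$E\,\mathcal E(\mathsf d_A)\le C\Big\{L^{\frac d{2s+d}}\,n^{-\frac s{2s+d}}\Big\}^{1+\alpha}.$$

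*(b) If (A3) holds, then*
$$E\,\mathcal E(\mathsf d_A)\le C\Big\{L^{\frac d{2s+d}}\Big(\frac{\log(e+nL^2)}n\Big)^{\frac s{2s+d}}\Big\}^{1+\alpha}.$$

*The constant $C$ depends only on $d,J,K,r,\lambda,s,\alpha,C_0$ and, in (a), on $\gamma$.*

At $L=n^{-1/2}$, both bounds have the parametric order $n^{-(1+\alpha)/2}$. At $L=1$, part (a) gives the rate of [1] without knowledge of $s$ or $\alpha$, also when $\alpha s\ge d$.

### 2.4 Choice of the weight function

Once the range has been selected, the weights play no role in these guarantees. One may use a single bandwidth, or the leave-one-out weights of [5] on a grid in $I_{\hat m_B}$. One may also put the weights on the nearest neighbor distances from $x$ that fall in $I_{\hat m_B}$, and on any point of the range if there are none. The theorems therefore cover both kernel and nearest neighbor forms of (5).

## 3 Results for Gaussian starts

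The QDA start uses Gaussian densities with the sample proportions, means and covariance matrices of the classes. The LDA start uses the pooled covariance matrix instead. Throughout this section, $\lambda\ge\lambda_0$.

Write $\|f\|_{C^s(A)}$ for the Hölder norm on $A$. It is the largest supremum norm of a derivative of order at most $k=\lceil s\rceil-1$, plus the largest $(s-k)$-Hölder constant of a derivative of order $k$.

Let $P_0$ be a Gaussian model with $p_j^0=\pi_j\phi_{\mu_j,\Sigma_j}$. Call $P_0$ *regular* if both of the following hold:

- For $i\neq j$, the function $\log(p_i^0/p_j^0)$ has no critical point in its zero set.
- At some point, $\max_jp_j^0$ is attained by exactly two classes.

The first requirement is the usual one that densities cross at an angle [4], [8]. Every two-class LDA model with distinct means is regular, and so is Example-1 of [5].

Let $\mathcal P(s,L)$ be the set of distributions with
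$$p_j=p_j^0\theta_j,\qquad \int p_j=\pi_j,\qquad \|\theta_j-1\|_{C^s(\mathbb R^d)}\le L\qquad(j\le J).$$

**Theorem 3:** *Let $P_0$ be regular and $1\le s\le r+1$. Use the QDA start, or the LDA start if the $\Sigma_j$ are equal. There are positive constants $L_0,c,C$, not depending on $n$ or $L$, such that the following holds whenever $n^{-1/2}\le L\le L_0$.*

*(a) If $d\ge2$, then*
$$c\,L^{\frac{2d}{2s+d}}n^{-\frac{2s}{2s+d}}\le\inf_{\mathsf d}\sup_{\mathcal P(s,L)}E\,\mathcal E(\mathsf d)\le\sup_{\mathcal P(s,L)}E\,\mathcal E(\mathsf d_A)\le C\,L^{\frac{2d}{2s+d}}n^{-\frac{2s}{2s+d}}.$$
*The infimum is over all classifiers, including those that know $P_0$, $s$ and $L$.*

*(b) If $d=1$, then*
$$\sup_{\mathcal P(s,L)}E\,\mathcal E(\mathsf d_A)\le C\,L^{\frac2{2s+1}}\Big(\frac{\log(e+nL^2)}n\Big)^{\frac{2s}{2s+1}}.$$
*For every $C_1$ there is $c_1>0$ such that any classifier with $E_{P_0}\mathcal E(\mathsf d)\le C_1/n$ satisfies the reverse inequality with $c_1$ in place of $C$.*

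In particular, $E_{P_0}\mathcal E(\mathsf d_A)=O(1/n)$ in every dimension. The next result describes the safeguard when the populations have no relation to the Gaussian model.

**Corollary 1:** *Use the LDA or the QDA start.*

*(a) For arbitrary densities, with no moment condition, $\mathcal E(\mathsf d_A)\to0$ almost surely.*

*(b) Suppose that $\sum_j\|p_j\|_{C^s(B^+)}\le\tau_B$, where $0<s\le r+1$ and $|z|^{-1}\log(1/\tau_B)\to\infty$ as $|z|\to\infty$. If (A4) holds with $a_B=e^{C(1+|z|)}$ for some $C$, then $E\,\mathcal E(\mathsf d_A)=O(n^{-s(1+\alpha)/(2s+d)})$.*

Part (a) includes Cauchy populations, for which the parameter estimates do not converge.

## 4 Concluding remarks

For regular Gaussian models in dimension at least two, protection against a wrong model costs only a constant factor in the excess risk. This holds simultaneously for all the sizes and degrees of smoothness covered by Theorem 3. The reason is geometric. A hypersurface meets about $2^{k(d-1)}$ cells of level $k$, so for $d\ge2$ the tree that it spans has size comparable to its number of leaves. A boundary point on the line spans a path with $m+1$ vertices and one leaf, and this produces the logarithm.

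The results concern the estimates (1), which extend two of the six constructions in [5], with compactly supported kernels. We make no claim for the other four, or for leave-one-out weights without the range selection (4). Our smoothness conditions are on the class densities, whereas [1] and [19] need only a smooth posterior, and our tail conditions are stronger than those of [4]. Optimality has been proved for the classes of Theorem 3. The constant $\lambda_0$ has not been optimized, and its practical calibration is not studied here.

## Appendix

We fix a unit cube $B$ and drop the subscript $B$ until we sum over cubes. Constants $c,C$ may change from line to line, but never depend on $B$, $m$, $n$ or $L$. In Proposition 1 and Lemmas 1 and 2, they depend only on $d,J,K,r$.

For $m\ge0$, let $H_m=(2^{-m-4},2^{-m})$. This interval contains $I_m$, and it contains $I_{m-1}$ if $m\ge1$. For a cell $Q$ of level $m$, put
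$$\zeta_m(Q)=\sup\{|\hat b_{jh}(x)-E\hat b_{jh}(x)|:\ j\le J,\ x\in Q,\ h\in H_m\}.$$
This quantity does not involve the start. For $m\ge-1$, put
$$\Delta_m(x)=\max_j\sup_{h\in I_m}|\hat p_{jh}(x)-p_j(x)|.$$
The triangle inequality gives
$$\Delta_{m-1}\le\Delta_m+D_m\qquad(m\ge0). \tag{7}$$

**Proposition 1:** (a) Let $x\in B$ and $h\in H_m$. If $q$ is a polynomial of degree at most $r$ with $g_j(x)q(x)=p_j(x)$, then
$$|\hat p_{jh}(x)-p_j(x)|\le C\omega\Big\{\zeta_m(x)+h^{-d}\int_{|y-x|\le h}|p_j(y)-g_j(y)q(y)|\,dy\Big\}.$$

(b) For $x\in B$, we have $\max_jp_j(x)-p_{\mathsf d_A(x)}(x)\le2\Delta_{\hat m}(x)$.

**Proof:** (a) Write $q(x+hu)=U(u)'\mathbf c$. Then
$$E\hat b_{jh}(x)=M_{jh}(x)\mathbf c+\int K(u)U(u)(p_j-g_jq)(x+hu)\,du,$$
and $g_j(x)U(0)'\mathbf c=p_j(x)$. Also $M_{jh}(x)\succeq(\inf_{B^+}g_j)\int KUU'$, and $\int KUU'$ is positive definite. So $|g_j(x)U(0)'M_{jh}(x)^{-1}|\le C\omega$, and the claim follows from (1).

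(b) Suppose that $p_i(x)-p_j(x)>2\Delta_{\hat m}(x)$. Then $\hat p_{ih}(x)>\max\{\hat p_{jh}(x),0\}$ for every $h\in I_{\hat m}$. Hence class $i$ has a strictly larger score than class $j$ in (5), and $j$ is not selected. □

**Lemma 1:** Let $S$ be a set of cells of level $m$, and put $\nu(S)=n\sum_{Q\in S}P(X_1\in Q^+)$. For $y>0$, with probability at least $1-e^{-y}$,
$$n2^{-md}\sum_{Q\in S}\zeta_m(Q)\le C\Big\{\sqrt{\nu(S)(|S|+y)}+y\Big\}.$$

**Proof:** The variable $n2^{-md}\zeta_m(Q)$ is the supremum of $\sum_i\{\varphi(X_i,Y_i)-E\varphi\}$ over the class $\mathcal F_Q$ of functions
$$\varphi(X,Y)=(2^mh)^{-d}\,1\{Y=j\}\,K\Big(\frac{X-x}h\Big)\,v'U\Big(\frac{X-x}h\Big),$$
where $j\le J$, $x\in Q$, $h\in H_m$ and $|v|\le1$. Since $H_m$ is open, rational parameters give the same supremum.

The class has envelope $F=C1_{Q^+}$. After $Q$ is rescaled to the unit cube, the class does not depend on $Q$ or $m$. On $Q^+$, it is either Lipschitz in a bounded finite dimensional parameter, or consists of such functions multiplied by indicators of balls. Its uniform covering numbers are therefore polynomial. For such classes, Theorem 2.14.1 of [18] bounds the expected supremum by $C(nEF^2)^{1/2}$. By the Cauchy–Schwarz inequality, the left side $Z$ of the asserted inequality satisfies $EZ\le C\sqrt{|S|\nu(S)}$.

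Now $Z$ is itself the supremum of the centered sums indexed by $\sum_{Q\in S}\varphi_Q$, with $\varphi_Q\in\mathcal F_Q$. Each point lies in at most $4^d$ of the cubes $Q^+$. So these functions are bounded by $b=C$, and $n$ times their second moments are at most $V=C\nu(S)$. For a countable class with these two bounds, Bousquet's form of Talagrand's inequality [2] gives
$$P\{Z>2EZ+\sqrt{2Vy}+Cby\}\le e^{-y}.$$
This proves the lemma. □

Let $\nu_m=n\max_QP(X_1\in Q^+)$, where the maximum is over cells of level $m$. Define $\sigma_m$ in the same way as $\hat\sigma_m$, with $\nu_m$ in place of $\hat\nu_m$. Put $V_m(x)=1+\zeta_m(x)/\sigma_m$.

**Lemma 2:** We have $EV_m(x)^{12}\le C$ and $E\hat\sigma_m^2\le C\sigma_m^2$. Moreover, there is an event $G_m$ with $P(G_m^c)\le3e^{-6dw(m+1)}$ on which
$$\|\zeta_m\|_m\le C\sigma_m\qquad\text{and}\qquad\sigma_m\le7\sqrt d\,\hat\sigma_m .$$

**Proof:** Lemma 1 for a single cell gives $P\{\zeta_m(x)>C(1+y)\sigma_m\}\le e^{-y}$, which proves the first assertion. The binomial moment generating function gives $\exp(E\hat\nu_m)\le Ee^{\hat\nu_m}\le2^{md}e^{(e-1)\nu_m}$. So $E\hat\nu_m\le md+2\nu_m$, which proves the second.

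A set $S$ is determined by $T(S)$. A subtree with $t$ vertices that contains the root is determined by listing, in breadth-first order, which children of each vertex are present. So at most $2^{2^dt}$ sets have $|T(S)|=t$, and always $t\ge m+1$. Apply Lemma 1 to every $S$, with $y=(2^d+6d)w|T(S)|$. The total failure probability is at most
$$\sum_{t\ge m+1}e^{-6dwt}\le2e^{-6dw(m+1)}.$$
We have $\nu(S)\le|S|\nu_m$, $|S|+y\le Cw|T(S)|$ and $y\le Cw\sqrt{(m+1)|S||T(S)|}$. Thus, outside the failure event, $\sum_{Q\in S}\zeta_m(Q)\le C\sigma_m\sqrt{|S||T(S)|}$ for all $S$.

Finally, if $\nu_m\le48dw(m+1)$, then $\sigma_m^2\le49d\,\hat\sigma_m^2$ surely. Otherwise, Chernoff's bound for a cell attaining $\nu_m$ gives $P(\hat\nu_m<\nu_m/2)\le e^{-\nu_m/8}\le e^{-6dw(m+1)}$. Off this event, $\sigma_m^2\le2\hat\sigma_m^2$. □

For a nonnegative function $Z$ on $B$, put
$$\Phi(Z)=\int_BZ(x)\,1\{\Gamma(x)\le Z(x)\}\,dx .$$
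Part (a) of the next lemma is the peeling argument of [1]. Part (c) is the step that removes the logarithm.

**Lemma 3:** Assume (A3).

(a) If $Z$ is random and $EZ(x)^3\le\epsilon^3$ for all $x\in B$, then $E\Phi(Z)\le Ca\epsilon^{1+\alpha}$.

(b) If $Z$ is constant on cells of level $m$, then $\Phi(Z)\le a(\sqrt{m+1}\,\|Z\|_m)^{1+\alpha}$.

(c) If $Z$ is constant on cells of level $m$ and (A4) holds, then $\Phi(Z)\le Ca\|Z\|_m^{1+\alpha}$.

**Proof:** (a) The expected integrand is at most $\min\{\epsilon,\epsilon^3/\Gamma(x)^2\}$. Its integral is at most
$$\epsilon\operatorname{vol}\mathcal M(\epsilon)+\sum_{i\ge0}4^{-i}\epsilon\operatorname{vol}\mathcal M(2^{i+1}\epsilon)\le Ca\epsilon^{1+\alpha}.$$

(b) This follows from (3) and (A3).

(c) Let $\epsilon=\|Z\|_m$, which we may assume positive. The cells with $Z\le\epsilon$ contribute at most $a\epsilon^{1+\alpha}$. For $i\ge0$, put $t_i=2^{i+1}\epsilon$. Let $S_i$ be the set of cells that meet $\mathcal M(t_i)$ and satisfy $2^i\epsilon<Z\le t_i$. The remaining contribution to $\Phi(Z)$ is at most $\sum_it_i|S_i|v_m(t_i)$.

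If $S_i$ is nonempty, (2) gives $2^i\epsilon|S_i|\le\epsilon\sqrt{|S_i||T(S_i)|}$, that is, $4^i|S_i|\le|T(S_i)|$. Let $k_i=\lfloor4^i/2\rfloor$. Each level of $T(S_i)$ has at most $|S_i|$ vertices, and every vertex meets $\mathcal M(t_i)$. Using the first fact at levels $k>m-k_i$ and the second at the other levels, we get
$$4^i|S_i|\le k_i|S_i|+\sum_{0\le k\le m-k_i}N_k(t_i).$$
Since $4^i-k_i\ge1$, (6) yields $|S_i|v_m(t_i)\le Ca\,t_i^\alpha2^{-\gamma k_i}$. The series $\sum_i2^{(i+1)(1+\alpha)}2^{-\gamma k_i}$ converges, and the result follows. □

**Proof of Theorem 1:** (a) Apply Lemma 1 to the set of all cells of level $m$, with $y=3\log n$. Here $\nu(S)\le4^dn$. By the Borel–Cantelli lemma, almost surely for all large $n$,
$$\max_{0\le m\le m_n}\int_B\zeta_m\le C(\log n)^{-1/2}.$$
Fix a sample sequence for which this holds in every cube and the equicontinuity assumption holds. Then $\omega$ is bounded in $n$ for each $B$.

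Use Proposition 1(a) with the constant polynomial $q=p_j(x)/g_j(x)$. For $m\ge0$, it gives
$$\int_B\Delta_m\le C\omega\Big\{\int_B\zeta_m+\sum_j\sup_{|u|\le2^{-m}}\|p_j(\cdot+u)-p_j\|_{L^1}+\max_j\sup_{x\in B,\,|u|\le2^{-m}}\Big|\frac{g_j(x+u)}{g_j(x)}-1\Big|\Big\}.$$
Translation is continuous in $L^1$, and the last term tends to zero as $m\to\infty$, uniformly in $n$. Hence $\eta_{n,k}=\max_{k\le m\le m_n}\int_B\Delta_m$ satisfies $\lim_k\limsup_n\eta_{n,k}=0$.

Fix $k\ge0$, and take $n$ so large that $m_n\ge k$. If $\hat m\ge k$, then $\int_B\Delta_{\hat m}\le\eta_{n,k}$. Otherwise, the levels $\hat m+1,\dots,k$ are inactive, and (3), (4) and (7) give
$$\int_B\Delta_{\hat m}\le\eta_{n,k}+\lambda\omega\sum_{m=0}^k\sqrt{m+1}\,\hat\sigma_m .$$
The last sum is $O(n^{-1/2})$, because $\hat\nu_m\le n$. Thus $\int_B\Delta_{\hat m}\to0$. By Proposition 1(b), the contribution of $B$ to $\mathcal E(\mathsf d_A)$ tends to zero. This contribution is at most $P(X_1\in B)$, so dominated convergence over the cubes completes the proof.

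(b) Every subsequence has a further subsequence along which all the $\hat\beta_j$ converge almost surely. Along it, the functions $\log g_j$ are almost surely equicontinuous on compact sets, and the argument for (a) applies. Since $\mathcal E\le1$, the result follows. □

**Proof of Theorem 2:** Put $\ell=1$ in case (a) and $\ell=\log(e+nL^2)$ in case (b). Let
$$\delta=L^{\frac d{2s+d}}(\ell/n)^{\frac s{2s+d}},\qquad \delta_B=\delta\,\tau^{-\frac s{2s+d}},\qquad u_m=\Big(\frac{2^{md}}{n\tau}\Big)^{1/2},\qquad\bar\sigma_m=\min\{1,\sigma_m/\tau\}.$$
We must show that $E\,\mathcal E(\mathsf d_A)\le C\delta^{1+\alpha}$. Since $\delta\ge n^{-1/2}$, we may assume that $n$ is large. By (A1), $\tau\le C$.

*Step 1: reference levels.* Let $m_0$ be the largest $m\ge0$ with $u_m\le L2^{-ms}$. Let $m_1$ be the largest $m\ge0$ with $\sqrt\ell\,u_m\le L2^{-ms}$. Each is set to $-1$ if no such $m$ exists. Then $m_1\le m_0$. If $m_0\ge0$, then $2^{m_0(2s+d)}\le CnL^2$. So $m_0\le m_n$ for large $n$, uniformly in $B$ and $L$, and
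$$m_0+1\le C\log(e+nL^2). \tag{8}$$

For every $m$,
$$\delta_B=(\sqrt\ell\,u_m)^{\frac{2s}{2s+d}}(L2^{-ms})^{\frac d{2s+d}}.$$
So $\delta_B$ is at least the smaller of $\sqrt\ell\,u_m$ and $L2^{-ms}$. Taking $m=m_1+1$, $m_0$ and $m_1$ in turn gives
$$L2^{-m_1s}\le C\delta_B,\qquad\sum_{m=0}^{m_0}u_m\le C\delta_B,\qquad\sqrt\ell\,u_m\le2^{-(m_1-m)d/2}\delta_B\quad(0\le m\le m_1). \tag{9}$$

By (A1), $\nu_m\le3^du_m^{-2}$, and therefore $\sigma_m/\tau\le Cw(u_m+\sqrt{m+1}\,u_m^2)$. Since $u_m\le2^{-ms}$ for $0\le m\le m_0$, we obtain
$$\sigma_m/\tau\le Cwu_m\quad(0\le m\le m_0),\qquad\bar\sigma_m\le Cw(m+1)u_m\quad(m\ge0). \tag{10}$$
For the second inequality, consider $u_m\le1$ and $u_m>1$ separately.

*Step 2: active levels.* On $\Omega$, Proposition 1(a) and (A2) give
$$|\hat p_{jh}(x)-p_j(x)|\le C\omega\{\zeta_m(x)+a\tau\Lambda2^{-ms}\}\qquad(x\in B,\ h\in H_m). \tag{11}$$
Suppose that $m\ge1$ is active and that $\Omega\cap G_m$ occurs. By (3), (11) and Lemma 2,
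$$\lambda\omega\hat\sigma_m<\|D_m\|_m\le C_*\omega\hat\sigma_m+C\omega a\tau\Lambda2^{-ms},$$
where $C_*$ depends only on $d,J,K,r$. Set $\lambda_0=C_*+1$. Using Lemma 2 once more, we get
$$\bar\sigma_m\le Ca\Lambda2^{-ms}\qquad\text{on }\Omega\cap G_m\cap\{m\text{ is active}\}. \tag{12}$$
This also holds for $m=0$. Indeed, it is trivial if $a\Lambda\ge1$. If $a\Lambda<1$, then (A2) gives $|g_j-p_j|\le a\tau\Lambda$ on $B$, and the same argument applies.

*Step 3: the error at the level $m'=\max\{\hat m,m_1\}$.* Put $Z(x)=1_\Omega\min\{1,\Delta_{m'}(x)/\tau\}$. If $m'=-1$, then $Z\le a\Lambda$ by (A2). Otherwise, (11) gives
$$Z\le Ca^2\Lambda2^{-m_1s}+Ca\,\bar\sigma_{m'}V_{m'}.$$
If $m'>m_0$, then $m'=\hat m$ is active, so either the bound in (12) holds or $G_{m'}$ fails. In all cases, on $\Omega$,
$$Z\le Ca^2\Lambda2^{-m_1s}+Ca\sum_{m=0}^{m_0}\bar\sigma_mV_m+Ca^2\sum_{m>m_0}2^{-ms}\Lambda V_m+Ca\sum_{m\ge0}\bar\sigma_mV_m1_{G_m^c}.$$

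We take $L^3(P)$ norms at a fixed $x$. By Hölder's inequality and Lemma 2,
$$\|1_\Omega\Lambda V_m\|_{L^3}\le CL,\qquad\|V_m1_{G_m^c}\|_{L^3}\le CP(G_m^c)^{1/6}\le Ce^{-w-dm}.$$
By (9), (10) and $w\le a$, the first three terms, restricted to $\Omega$, have norm at most $Ca^2\delta_B$. The fourth has norm at most $Ca^2e^{-w}u_0\sum_m(m+1)2^{md/2}e^{-dm}$, and this series converges. Lemma 3(a) now gives
$$E\Phi(4Z)\le Ca^5(\delta_B+e^{-w}u_0)^{1+\alpha}. \tag{13}$$

*Step 4: inactive levels.* For $0\le m\le m_1$, put
$$Z_m=(m_1-m+2)^2\,\tau^{-1}D_m\,1\{m\text{ is inactive}\}.$$
By (4), Lemma 2 and (10),
$$\big\{E\big(1_\Omega\|Z_m\|_m^2\big)\big\}^{1/2}\le Ca^2(m_1-m+2)^2u_m .$$
In case (a), use Lemma 3(c). In case (b), use Lemma 3(b) and (8). Both give $\Phi(4Z_m)\le Ca(\sqrt\ell\,\|Z_m\|_m)^{1+\alpha}$. Since $1+\alpha\le2$, the last inequality in (9) yields
$$\sum_{m=0}^{m_1}E\{1_\Omega\Phi(4Z_m)\}\le Ca^5\delta_B^{1+\alpha}. \tag{14}$$

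*Step 5: summation.* Let $\rho(x)=\{\max_jp_j(x)-p_{\mathsf d_A(x)}(x)\}/\tau$, so that $\rho\le1$. We use Proposition 1(b), (7) and $\sum_{k\ge2}k^{-2}<1$. On $\Omega$,
$$\rho\le2Z+\frac2\tau\sum_{\hat m<m\le m_1}D_m\le4\max\{Z,Z_0,\dots,Z_{m_1}\}.$$
Moreover, $\rho(x)>0$ implies $\Gamma(x)\le\rho(x)$. Hence $\int_B\rho\le\Phi(4Z)+\sum_m\Phi(4Z_m)$ on $\Omega$. Multiply by $\tau_B$, apply (13) and (14), and sum over $B$:
$$E\,\mathcal E(\mathsf d_A)\le\frac{C_0}n+C\delta^{1+\alpha}\sum_Ba_B^5\tau_B^{1-\frac{s(1+\alpha)}{2s+d}}+Cn^{-\frac{1+\alpha}2}\sum_Ba_B^5\tau_B^{\frac{1-\alpha}2}e^{-w_B}.$$
The exponent of $\tau_B$ is at least $d/(2s+d)$ in the first sum and nonnegative in the second. As $\tau_B\le C$, both sums are bounded by (A1). Finally, $n^{-1}\le n^{-(1+\alpha)/2}\le\delta^{1+\alpha}$. □

**Proposition 2:** In the setting of Theorem 3, let $L_0\le1/2$ be sufficiently small. Then every distribution in $\mathcal P(s,L)$ satisfies (A1), (A2) and (6), with $\alpha=1$, $\gamma=d-1$,
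$$\tau_B=2\sup_{B^+}\sum_jp_j^0,\qquad a_B=e^{C(1+|z|)},$$
and constants that are uniform over the class.

**Proof:** Condition (A1) follows from the Gaussian decay of $\tau_B$ and $e^{-w_B}$.

*Condition (A2).* The fitted parameters are functions of the empirical moments $n^{-1}\sum_i1\{Y_i=j\}(1,X_i,X_iX_i')$, and these functions are smooth near the moments of $P_0$. The expected empirical moments differ from the moments of $P_0$ by at most $CL$. Let $\Omega$ be the event that the empirical moments are within a small fixed distance of their expectations. Chebyshev's inequality gives $P(\Omega^c)\le C/n$.

Let $\xi$ be the distance between the fitted parameters and those of $P_0$. For small $L_0$, $\xi$ is at most a small constant on $\Omega$, and
$$E(\xi^41_\Omega)\le C(L^4+n^{-2})\le CL^4.$$
On $\Omega$, we have $\omega\le e^{C(1+|z|)}$, and $R_j=\log(p_j^0/g_j)$ is a quadratic polynomial with coefficients of order $\xi$. Considering $|R_j|\le1$ and $|R_j|>1$ separately, we get
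$$\min\{|p_j-g_j|,\tau\}\le C\tau(L+|R_j|)\le C\tau w(L+\xi)\quad\text{on }B.$$

Fix $x\in B$, and put $F(y)=\theta_j(y)e^{R_j(y)-R_j(x)}$. On $B^+$, the derivatives of $R_j$ of positive order are at most $C\xi(1+|z|)$. Hence $\|F-1\|_{C^s(B^+)}\le(L+\xi)e^{C(1+|z|)}$. Also $p_j=g_je^{R_j(x)}F$, and $g_j(y)e^{R_j(x)}\le\omega\tau$ on $B^+$. Take $q$ to be $e^{R_j(x)}$ times the Taylor polynomial of $F$ at $x$ of degree $\lceil s\rceil-1\le r$. This gives (A2), with $\Lambda$ a small constant multiple of $L+\xi$.

*Condition (6).* Fix $i\ne j$, and put $\psi^0=\log(p_i^0/p_j^0)$. In suitable Euclidean coordinates,
$$\psi^0(y)=\sum_{l\le k}\kappa_ly_l^2+b'(y_{k+1},\dots,y_d)+b_0,\qquad\kappa_l\ne0.$$
If $b\ne0$, then $|\nabla\psi^0|\ge|b|$. If $b=0$, then regularity gives $b_0\ne0$, and $|\psi^0-b_0|\le C|\nabla\psi^0|^2$. In both cases, $|\psi^0|+|\nabla\psi^0|\ge c_0$ on $\mathbb R^d$ for some $c_0\in(0,1]$.

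Return to the original coordinates, and put $\psi=\log(p_i/p_j)$. Since $s\ge1$, the supremum norm and the Lipschitz constant of $\psi-\psi^0$ are at most $CL_0$. Choose $L_0$ so that this is at most $c_0/(8\sqrt d)$. Divide $B$ into a fixed number of cubes, on each of which $\nabla\psi^0$ varies by at most $c_0/(4\sqrt d)$.

Let $t\le c_0/4$, and consider one of these cubes that meets $\{|\psi|\le t\}$. It contains a point with $|\nabla\psi^0|\ge c_0/2$. So, throughout the cube, $\psi$ is monotone in one coordinate, with slope at least $c_0/(8\sqrt d)$ in absolute value. Also, $\psi$ has Lipschitz constant at most $C(1+|z|)$ on $B$.

Within this cube, a line in that coordinate direction therefore meets $\{|\psi|\le t\}$ in length at most $Ct$. Further, if two points of this set have their other coordinates in the same dyadic cube of side $2^{-k}$, then they differ by at most $C\{t+(1+|z|)2^{-k}\}$ in that coordinate.

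Now take the union over the finitely many cubes and pairs $(i,j)$. The resulting subset of $B$ has volume at most $C2^{-m(d-1)}\min\{t,2^{-m}\}$ in each cell of level $m$. It meets at most $C(1+|z|)2^{k(d-1)}\max\{1,2^kt\}$ cells of level $k$. For $k\le m$, the product of these two bounds is at most
$$C(1+|z|)\,t\,2^{-(d-1)(m-k)}. \tag{15}$$

Finally, $\max_jp_j\ge\tau/a'$ on $B$, where $a'=e^{C(1+|z|)}$. If $2a't\le c_0/4$, then
$$\mathcal M(t)\subset\bigcup_{i\ne j}\{|\log(p_i/p_j)|\le2a't\},$$
and (15) applies with $2a't$ in place of $t$. Otherwise, $N_k(t)v_m(t)\le2^{-d(m-k)}\le Ca't\,2^{-(d-1)(m-k)}$. Enlarging the constant in $a_B$ proves (6). □

**Proof of Theorem 3:** The upper bounds follow from Proposition 2, using Theorem 2(a) for $d\ge2$ and Theorem 2(b) for $d=1$.

For the lower bounds, suppose that exactly classes 1 and 2 attain the maximum at $x_0$. Put $\psi^0=\log(p_1^0/p_2^0)$. Choose a small ball $O$ around $x_0$ on which a fixed directional derivative of $\psi^0$ is at least $c>0$, and on which $p_j^0\le\min\{p_1^0,p_2^0\}-c$ for all $j>2$. By the implicit function theorem, there is $h_0\in(0,1]$ with the following property. For $h\le h_0$, the set $\{\psi^0=0\}$ contains $N\ge ch^{1-d}$ points $x_1,\dots,x_N$ whose balls of radius $h$ are disjoint and lie in $O$. For $d=1$, we take $N=1$.

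Let $\chi\ge0$ be a smooth function supported in $\{|u|\le1/2\}$ and equal to 1 on $\{|u|\le1/4\}$. Let $\tilde\chi\ge0$ be a nonzero smooth function supported in $\{1/2<|u|<1\}$. Put
$$\chi_i(x)=\chi\Big(\frac{x-x_i}h\Big)-b_i\,\tilde\chi\Big(\frac{x-x_i}h\Big),$$
where $b_i$ is chosen so that $\int\chi_ip_1^0=0$. The $b_i$ are uniformly bounded.

Let $A=\kappa Lh^s$, where $\kappa$ is a small constant. For $\varepsilon\in\{0,1\}^N$, define $P_\varepsilon$ by $\theta_1=1+A\sum_i\varepsilon_i\chi_i$ and $\theta_j=1$ for $j>1$. The supports of the $\chi_i$ are disjoint, so $P_\varepsilon\in\mathcal P(s,L)$ for small $\kappa$. If $\varepsilon$ and $\varepsilon'$ differ in one coordinate, then the chi-square divergence between $P_\varepsilon$ and $P_{\varepsilon'}$ is at most $CA^2h^d$. Hence
$$E_\varepsilon\Big(\frac{dP_{\varepsilon'}^n}{dP_\varepsilon^n}\Big)^2\le\exp\big(C\kappa^2nL^2h^{2s+d}\big). \tag{16}$$

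Consider the sets
$$O_i=\{x:\ |x-x_i|\le h/4,\ -A/2\le\psi^0(x)\le-A/4\}.$$
As $s\ge1$, we have $A\le\kappa h$. So, for small $\kappa$ and $c'$, each line in the chosen direction that passes within $c'h$ of $x_i$ meets $O_i$ in length at least $cA$. Thus $\operatorname{vol}O_i\ge cAh^{d-1}$.

On $O_i$, the Bayes class is 2 if $\varepsilon_i=0$. It is 1 if $\varepsilon_i=1$, because $\log(1+A)\ge3A/4$. In either case, every other class has $p_j$ smaller than the maximum by at least $cA$. For a given classifier, let $F_i$ be the fraction of the volume of $O_i$ that is not assigned to class 2. Under $P_\varepsilon$,
$$\mathcal E(\mathsf d)\ge cA^2h^{d-1}\sum_i\{(1-\varepsilon_i)F_i+\varepsilon_i(1-F_i)\}. \tag{17}$$

Put $t=nL^2\ge1$, and first take $h=h_0t^{-1/(2s+d)}$. For small $\kappa$, (16) shows that the sample laws for neighboring $\varepsilon$ are within total variation distance $1/2$. Averaging the expectation of (17) over $\varepsilon$ gives
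$$\sup_\varepsilon E_\varepsilon\mathcal E(\mathsf d)\ge cNA^2h^{d-1}\ge cL^{\frac{2d}{2s+d}}n^{-\frac{2s}{2s+d}}.$$
This holds for every $d\ge1$. It completes (a), and it proves the lower bound in (b) when $t$ is bounded.

Now let $d=1$, let $t$ be large, and take $h=h_0(t^{-1}\log t)^{1/(2s+1)}$. There are two laws, $P_0$ and $P_1$. By (17), the assumption $E_0\mathcal E(\mathsf d)\le C_1/n$ gives $E_0F_1\le CC_1/(nA^2)$. Also
$$nA^2=\kappa^2h_0^{2s}\,t^{\frac1{2s+1}}(\log t)^{\frac{2s}{2s+1}}.$$
Fix $\kappa$ so small that the right side of (16) is at most $t^{1/(2s+1)}$. Since $F_1^2\le F_1$, the Cauchy–Schwarz inequality gives
$$(E_1F_1)^2\le t^{\frac1{2s+1}}E_0F_1\le CC_1(\log t)^{-\frac{2s}{2s+1}}.$$
This is at most $1/4$ once $t$ exceeds a constant depending on $C_1$. Then (17) gives
$$E_1\mathcal E(\mathsf d)\ge cA^2\ge cL^{\frac2{2s+1}}\Big(\frac{\log t}n\Big)^{\frac{2s}{2s+1}},$$
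which proves (b). □

**Proof of Corollary 1:** (a) Fix $j$, and take a ball $O$ with $\int_Of_j>1/2$. Let $n_j$ be the size of class $j$. Its sample covariance matrix is
$$\hat\Sigma_j=\frac1{2n_j^2}\sum_{i,k:\,Y_i=Y_k=j}(X_i-X_k)(X_i-X_k)'.$$
This dominates the same sum restricted to pairs in $O$. The restricted sum converges almost surely to a positive definite matrix, because $f_j$ is a density. So $\hat\Sigma_j^{-1}$ is eventually bounded.

The squared Mahalanobis distances of the observations of class $j$ from $\hat\mu_j$ have average $d$. Eventually more than half of these observations lie in $O$, so some $X_i\in O$ satisfies $|\hat\Sigma_j^{-1/2}(X_i-\hat\mu_j)|^2\le2d$. It follows that
$$-\nabla\log g_j(x)=\hat\Sigma_j^{-1}(x-X_i)+\hat\Sigma_j^{-1}(X_i-\hat\mu_j)$$
is bounded on compact sets, uniformly for large $n$. The pooled matrix dominates $\hat\pi_j\hat\Sigma_j$, so the same conclusion holds for the LDA start. Theorem 1(a) now applies.

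(b) The tail assumption gives finite moments of all orders. It also gives (A1) with $a_B=e^{C(1+|z|)}$, for every large $C$. By Chebyshev's inequality, outside an event of probability $O(1/n)$, each $\log g_j$ is a quadratic polynomial with bounded coefficients. Then $\omega\le e^{C(1+|z|)}$. For $x\in B$, the function $F=p_jg_j(x)/g_j$ satisfies $\|F\|_{C^s(B^+)}\le\tau e^{C(1+|z|)}$. Take $q$ to be the Taylor polynomial of $F/g_j(x)$ at $x$ of degree $\lceil s\rceil-1$. This verifies (A2) with $\Lambda=L=1$, and Theorem 2(a) gives the result. □
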